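# ON THE NONCONVEX CONES FOR WHICH THE COMPLEMENTARITY ALTERNATIVE HOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complementarity problem $-f(x)\in N_D(x)$, where $D$ is a closed cone and $N_D$ is its limiting normal cone. On a convex cone in $\mathbb R^n$, every continuous mapping has a solution or an exceptional family of elements. We characterize the closed semialgebraic cones in $\mathbb R^n$ on which this alternative remains true. The condition is that finitely many cohomology classes do not vanish, and it is decidable when the cone is given with algebraic coefficients. We make it explicit for finite unions of polyhedral cones and for cones which are smooth away from the origin. In a Hilbert space we characterize the alternative, for completely continuous fields, on every product of a closed finite dimensional cone with an infinite dimensional subspace.

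**2020 Mathematics Subject Classification:** 90C33, 47H10, 49J53, 55S40.

**Key Words and Phrases:** complementarity problem, nonconvex cone, exceptional family of elements, limiting normal cone, obstruction theory.

## 1. Introduction

Much of the existence theory for complementarity problems follows from one alternative. If $K$ is a closed convex cone and $f$ is a completely continuous field, then either the problem has a solution or $f$ has an *Exceptional Family of Elements* [9], [11].

The study of nonconvex cones was proposed by Isac, Kostreva and Polyashuk [12] and by Isac [10]. Two methods are given in [10]. The first solves the problem on the convex hull of the cone $D$, under an assumption which forces a solution into $D$. The second starts from a fixed point of the set-valued mapping $x\to Proj_D[x-\alpha f(x)]$, and the existence of such fixed points is left open. The underlying question is: *on which nonconvex cones does the alternative hold?*

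Equilibrium theorems for nonconvex sets were proved by Clarke, Ledyaev and Stern [5], by Ben-El-Mechaiekh and Kryszewski [2], and by Cornet and Czarnecki [7]. The closest predecessor of our work is [6], which gives necessary and sufficient conditions on compact epi-Lipschitzian domains. These results use Clarke's normal cone or related substitutes, and in general they do not produce fixed points of the projection mapping, even approximately. On the cone of rank one tensors, for instance, Clarke's normal cone at the origin is the whole space, so that $0$ solves every problem. The index theory of characteristic cycles [13] does not settle the question either, because the characteristic cycle of a set need not be supported by its limiting normals.

In this paper we answer the question, with the limiting normal cone, for all closed semialgebraic cones in $\mathbb R^n$, without any restriction on their singularities. To each vector $b$ which is not a limiting normal at the origin we attach a cohomology class $o(b)$. The alternative holds if and only if none of these classes vanishes (Theorem 2). The same condition characterizes the existence of Isac's fixed points for all locally Lipschitz coercive mappings and almost all right-hand sides (Theorem 3).

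Sufficiency holds for every closed cone in $\mathbb R^n$ and is a degree argument. Necessity is the main point. When $o(b)=0$, Hopf's extension theorem gives a zero-free mapping of the pairs $(x,v)$, with $v$ normal at $x$. We need one of the special form $f(x)+v$, and we construct it cell by cell.

We then compute the classes for unions of polyhedral cones and for smooth cones. For example, the alternative holds on the cone over three alternate triangles of a regular hexagon, and fails when one triangle is removed. It holds for complex rank one tensors in $(\mathbb C^m)^{\otimes d}$ when $d$ is even, and fails in $\mathbb C^3\otimes\mathbb C^5\otimes\mathbb C^6$. Finally, we characterize the alternative on the products of an arbitrary closed finite dimensional cone with an infinite dimensional Hilbert space.

## 2. Preliminaries

We denote by $\mathcal H$ a real Hilbert space and by $E$ the Euclidean space $\mathbb R^n$, $n\ge2$. A *closed cone* is a non-empty closed set $D\neq\{0\}$ such that $\lambda D\subset D$ for all $\lambda\ge0$. Its *link* is $L=\{u\in D\mid \|u\|=1\}$. Its polar is $D^-=\{v\mid\langle v,x\rangle\le0\text{ for all }x\in D\}$, and $D^*=-D^-$. We write $Proj_D(y)$ for the set of points of $D$ nearest to $y$.

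We say that $(x,v)$ is a *proximal pair* if $x\in Proj_D(x+\alpha v)$ for some $\alpha>0$. Let $\Gamma=\Gamma_D$ be the norm closure of the set of proximal pairs, and put
$$N(x)=N_D(x)=\{v\mid (x,v)\in\Gamma\},\qquad \Gamma^\circ=\{(x,v)\in\Gamma\mid x\ne0\}.$$
In $E$, the set $N(x)$ is the usual *limiting normal cone* [16]. Since $D$ is a cone, we have
$$\langle x,v\rangle=0\ \text{ on }\Gamma,\qquad N(tx)=N(x)\subset N(0)\ \text{ for }t>0. \tag{1}$$

We call $M(x,v)=x+v$ the *Moreau mapping* of $D$. By (1), $\|M(x,v)\|^2=\|x\|^2+\|v\|^2$ on $\Gamma$. For a convex cone $K\subset E$, Moreau's theorem [15] says that $M$ is a homeomorphism of $\Gamma_K$ onto $E$. It maps $\Gamma_K^\circ$ onto $E\setminus K^-$.

**Definition 1.** *A closed cone $D\subset E$ is tame if $L$ has a finite triangulation with the following property. For each open simplex $\tau$ there are a closed subset $N_\tau$ of a linear subspace of codimension $\dim\tau+1$, and a homeomorphism $(u,v)\to(u,\eta_u(v))$ of $\tau\times E$ onto itself, such that $\eta_u(N(u))=N_\tau$ for all $u\in\tau$.*

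We call $D$ *smooth* if $L$ is a $C^\infty$ submanifold without boundary.

**Lemma 1.** *Closed semialgebraic cones and smooth cones are tame.*

**Proof.** If $D$ is smooth, then $N(u)$ is the normal space of $D$ at $u\in L$. We triangulate $L$ and choose continuous tangent and normal frames over each open simplex.

If $D$ is semialgebraic, so is $\Gamma$. Choose a semialgebraic Whitney stratification of $L$. A proximal normal at $u$ is orthogonal to $u$ and to the stratum $S$ through $u$. By (1) and Whitney's condition (a), the same holds for limiting normals. Thus $N(u)$ lies in a subspace of codimension $\dim S+1$.

By Hardt's theorem, $L$ has a finite semialgebraic partition over whose pieces the pair $(L\times E,\ \Gamma\cap(L\times E))$ is trivial. A triangulation compatible with the strata and with these pieces has the required property. (For the three theorems used here see [3, Chapter 9].) $\square$

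We use Alexander–Spanier cohomology and singular homology, with integer coefficients [17]. The symbol $H_c^*$ denotes cohomology with compact supports. Let $Y$ be a locally compact metrizable space and $\Phi:Y\to E$ a continuous mapping with compact zero set $Z$. We denote by $e(\Phi,Y)$ the image of the standard generator under
$$H^n(E,E\setminus\{0\})\xrightarrow{\ \Phi^*\ }H^n(Y,Y\setminus Z)\longrightarrow H_c^n(Y).$$
On a connected oriented $n$-manifold this is the Brouwer degree. The following properties are standard.

$(e_1)$ If $Z$ is empty, then $e(\Phi,Y)=0$.

$(e_2)$ The class is invariant under homotopies whose zero set in $[0,1]\times Y$ is compact.

$(e_3)$ The class is natural for proper mappings, in particular for restriction to closed subsets. If $U\supset Z$ is open, then extension by zero $H^n_c(U)\to H^n_c(Y)$ sends $e(\Phi,U)$ to $e(\Phi,Y)$.

$(e_4)$ Let $P\subset E$ be closed and let $Q$ be a closed oriented $q$-ball. There is an isomorphism
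$$H_q(E,E\setminus P)\longrightarrow H^n_c(\operatorname{int}Q\times P)$$
which, for every continuous $h:(Q,\partial Q)\to(E,E\setminus P)$, sends $h_*[Q]$ to the class $e$ of the mapping $(z,v)\to v-h(z)$.

Property $(e_4)$ is Alexander duality, $H_q(E,E\setminus P)\cong H_c^{n-q}(P)$, given by the slant product with the orientation class [17, Sections 6.2 and 6.9], followed by the suspension isomorphism.

**Lemma 2.** *Let $P$ be a closed subset of a linear subspace $W\subset E$ of codimension $k\ge1$, and let $\Omega=E\setminus P$. Then:*

*(i) a mapping $S^{k-1}\to\Omega$ which is zero in reduced homology extends to a mapping of the $k$-ball into $\Omega$;*

*(ii) the Hurewicz homomorphism $\pi_k(\Omega,y)\to H_k(\Omega)$ is onto, for every $y\in\Omega$.*

**Proof.** If $P=W$, then $\Omega$ is homotopy equivalent to $S^{k-1}$. So (i) holds and $H_k(\Omega)=0$.

If $P\ne W$, then $\Omega$ is the union of the open sets $W\times(W^\perp\setminus\{0\})$ and $(W\setminus P)\times W^\perp$. It is therefore homotopy equivalent to the join of $S^{k-1}$ with the non-empty space $W\setminus P$. This join is $(k-1)$-connected, which gives (i). The Hurewicz theorem gives (ii). $\square$

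## 3. Complementarity problems

Let $D\subset\mathcal H$ be a closed cone and $f:D\to\mathcal H$ a continuous mapping. We consider the problem
$$CP(f,D):\quad\text{find }x_*\in D\text{ such that }-f(x_*)\in N_D(x_*).$$
By (1), every solution satisfies $\langle x_*,f(x_*)\rangle=0$. If $D$ is convex, this is the classical nonlinear complementarity problem.

The problem $NCP(f,D)$ of [10] asks for $x_*\in D$ with $f(x_*)\in D^*$ and $\langle x_*,f(x_*)\rangle=0$. Its solutions are the solutions on $\overline{conv}\,D$ which happen to lie in $D$. Hence on every nonconvex cone it is unsolvable already for $f(x)=x-a$, with $a\in\overline{conv}\,D\setminus D$.

A general existence theory must therefore follow the second method of [10]. A point $x$ is a fixed point of $x\to Proj_D[x-\alpha f(x)]$ for some $\alpha>0$ exactly when $(x,-f(x))$ is a proximal pair. Consequently, $x_*$ solves $CP(f,D)$ if and only if it is a limit of such fixed points for the mappings $f-q_j$, where the constant vectors $q_j$ tend to zero.

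We recall that $f$ is a *completely continuous field* if $I-f$ is continuous and maps bounded sets to relatively compact sets. In $E$ this only means that $f$ is continuous. For convex cones, the next definition is that of [11].

**Definition 2.** *A family $\{x_r\}_{r>0}\subset D$ is an exceptional family of elements (EFE) for $f$ if $\|x_r\|\to\infty$ as $r\to\infty$, and for each $r$ there is $s_r>0$ such that $-f(x_r)-s_rx_r\in N(x_r)$.*

**Definition 3.** *The cone $D$ has property (A) if, for every completely continuous field $f:D\to\mathcal H$, either $CP(f,D)$ has a solution or $f$ has an EFE.*

Along an EFE we have $\langle f(x_r),x_r\rangle=-s_r\|x_r\|^2$. So there is no EFE if $\langle f(x),x\rangle\ge0$ for large $\|x\|$. In particular, there is none if $f$ is *coercive*, that is, if $\langle f(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

## 4. Exceptional families of elements and a sufficient condition

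Let $D\subset E$ be a closed cone and $b\notin N(0)$. The zero set of $M-b$ on $\Gamma$ is compact and contains no point with $x=0$. We may therefore define
$$o(b)=e(M-b,\Gamma^\circ)\in H_c^n(\Gamma^\circ).$$
By $(e_2)$, this class depends only on the connected component of the open set $E\setminus N(0)$ which contains $b$.

**Theorem 1.** *Let $D\subset E$ be an arbitrary closed cone. If $o(b)\ne0$ for every $b\notin N(0)$, then $D$ has property (A).*

**Proof.** Suppose that $CP(f,D)$ has no solution. Then $b=-f(0)\notin N(0)$. Fix $r>0$, and suppose that there are no $s>0$ and $x\in D$ with $\|x\|=r$ and $-f(x)-sx\in N(x)$.

Put $U=\{(x,v)\in\Gamma\mid 0<\|x\|<r\}$. Choose $S\ge1$ such that $Sr>\|f(x)\|$ whenever $\|x\|\le r$. Consider the homotopies
$$f(x)+sx+v\quad(0\le s\le S),\qquad f(tx)+Sx+v\quad(0\le t\le1).$$
Their zero sets over $\|x\|\le r$ are compact. They have no zero with $x=0$, since $b\notin N(0)$. They have no zero with $\|x\|=r$: for the first this follows from our assumptions, and for the second we take the inner product with $x$. By $(e_1)$ and $(e_2)$,
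$$e(Sx+v-b,U)=e(f(x)+v,U)=0.$$

All zeros of $Sx+v-b$ on $\Gamma$ lie in $U$, because $Sr>\|b\|$. By $(e_3)$ and the homotopy $sx+v-b$, $1\le s\le S$, on $\Gamma^\circ$, we obtain $o(b)=0$. This is a contradiction. Since $r$ was arbitrary, $f$ has an EFE. $\square$

## 5. A characterization of the tame cones with property (A)

The main result of this paper is the converse of Theorem 1.

**Theorem 2.** *Let $D\subset E$ be a tame cone, for example a closed semialgebraic cone or a smooth cone. The following are equivalent:*

*(1) $D$ has property (A);*

*(2) $CP(f,D)$ has a solution for every continuous $f$ such that $f(x)-x$ is constant outside a bounded set;*

*(3) $o(b)\ne0$ for every $b\in E\setminus N(0)$.*

**Proof.** Theorem 1 shows that (3) implies (1). The mappings in (2) are coercive, so (1) implies (2). Suppose now that $o(b)=0$ for some $b\notin N(0)$. We construct a mapping which contradicts (2).

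Fix $R>\|b\|$ and put $X=\{x\in D\mid\|x\|\le R\}$. List the open simplices $\tau_1,\dots,\tau_m$ of Definition 1 by nondecreasing dimension, and set
$$\sigma_i=\{tu\mid 0<t<R,\ u\in\tau_i\},\qquad A_0=\{0\}\cup RL,\qquad A_i=A_{i-1}\cup\sigma_i .$$
The sets $A_i$ are compact and $A_m=X$. Every cell $\sigma_i$ has positive dimension, which will allow us to use Lemma 2.

For $S\subset X$, write $\Gamma|S=\{(x,v)\in\Gamma\mid x\in S\}$. We call a continuous mapping $g:X\to E$ *free on $S$* if $g(x)\notin N(x)$ for all $x\in S$. If $g$ is free on a closed set $A$, then the class
$$c(g,A)=e\big(v-g(x),\ \Gamma|(X\setminus A)\big)$$
is defined. By a linear homotopy, it depends only on the restriction of $g$ to $A$. We construct $g_0,\dots,g_m$ such that
$$g_i(x)=b-x\text{ on }A_0,\qquad g_i\text{ is free on }A_i,\qquad c(g_i,A_i)=0. \tag{2}$$

Take $g_0(x)=b-x$. It is free on $A_0$, since $b\notin N(0)$ and $\langle b-x,x\rangle<0$ for $\|x\|=R$. By (1), the inclusion of $\Gamma|(X\setminus A_0)$ in $\Gamma^\circ$ is the inclusion $(0,R)\times(\Gamma|L)\subset(0,\infty)\times(\Gamma|L)$. It induces an isomorphism on $H_c^n$, which sends $c(g_0,A_0)$ to $o(b)=0$.

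Suppose that $g=g_{i-1}$ is given. We write
$$A=A_{i-1},\quad A'=A_i,\quad\sigma=\sigma_i,\quad k=\dim\sigma,\quad P=N_{\tau_i},\quad\Omega=E\setminus P.$$
Then $P$ lies in a subspace of codimension $k\geq 1$. For $x\in\sigma$ put $\eta_x=\eta_{x/\|x\|}$ and $\hat g(x)=\eta_x(g(x))$.

Both mappings
$$(x,v,y)\to v-y,\qquad (x,v,y)\to\eta_x(v)-\eta_x(y)$$
are homotopy equivalences from the pair $\sigma\times(E\times E,\{v\ne y\})$ to $(E,E\setminus\{0\})$. They pull back the generator to the same class, up to sign. Therefore, in computing classes over $\sigma$, we may replace $\Gamma|\sigma$ by $\sigma\times P$ and $g$ by $\hat g$, up to a fixed sign. The same holds for homotopies of $g$.

*Step 1. We make $g$ free on $\sigma$.* The set of $x\in A'$ with $g(x)\in N(x)$ is a compact subset of $\sigma\cong\mathbb R^k$. Choose a closed round ball $Q\subset\sigma$ containing it in its interior.

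The set $\Gamma|\sigma$ is closed in $\Gamma|(X\setminus A)$, so $(e_3)$ gives $e(v-g(x),\Gamma|\sigma)=0$. Extension by zero from $\operatorname{int}Q\times P$ to $\sigma\times P$ is an isomorphism. Hence $(e_4)$ gives $\hat g_*[Q]=0$ in $H_k(E,\Omega)$.

By Lemma 2(i), the restriction of $\hat g$ to $\partial Q$ extends to a mapping $Q\to\Omega$. We modify $g$ on $Q$ accordingly, keep it on $A'\setminus Q$, and extend from $A'$ to $X$ by Tietze's theorem. We obtain a mapping $g'$ which is free on $A'$ and equal to $g$ on $A$.

Put $U=\Gamma|(X\setminus A')$ and consider the exact sequence
$$H_c^{n-1}(\Gamma|\sigma)\xrightarrow{\ \delta\ }H_c^n(U)\longrightarrow H_c^n(\Gamma|(X\setminus A)).$$
The class $c(g',A')$ is sent to $c(g',A)=c(g,A)=0$. Thus
$$c(g',A')\in\operatorname{im}\delta. \tag{3}$$
It need not be zero, and we must correct $g'$.

*Step 2. The available corrections.* Let $\gamma\in H_k(\Omega)$ be arbitrary. By Lemma 2(ii), we can attach a sphere to $\hat g'|_Q$ and obtain $\hat g'':Q\to\Omega$, equal to $\hat g'$ on $\partial Q$, such that the sphere formed by $\hat g''$ and $\hat g'$ represents $\gamma$. As in Step 1, this gives a mapping $g'':X\to E$ which is free on $A'$ and equal to $g'$ on $A'\setminus\operatorname{int}Q$.

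Let $h_s=(1-s)g'+sg''$. The mapping $(s,x)\to\hat h_s(x)$ sends the boundary of the ball $[0,1]\times Q$ into $\Omega$. Its class in $H_{k+1}(E,\Omega)\cong H_k(\Omega)$ is $\pm\gamma$. By $(e_4)$ with $q=k+1$, the class
$$w=e\big(v-h_s(x),\ (0,1)\times(\Gamma|\sigma)\big)\in H^n_c\big((0,1)\times(\Gamma|\sigma)\big)\cong H_c^{n-1}(\Gamma|\sigma)$$
takes every value as $\gamma$ runs through $H_k(\Omega)$.

*Step 3. The effect of a correction.* We claim that, with a sign independent of $\gamma$,
$$c(g'',A')-c(g',A')=\pm\delta w. \tag{4}$$
Consider
$$Y=\big([0,1]\times U\big)\cup\big((0,1)\times(\Gamma|\sigma)\big).$$
This is an open subset of $[0,1]\times(\Gamma|X)$, and it contains the whole compact zero set of $v-h_s(x)$. So $e(v-h_s(x),Y)$ is defined.

The complement $Y_0$ of $(0,1)\times U$ in $Y$ is the disjoint union of three closed subsets of $Y$, namely $\{0\}\times U$, $\{1\}\times U$ and $(0,1)\times(\Gamma|\sigma)$. The restrictions of $e(v-h_s(x),Y)$ to them are $c(g',A')$, $c(g'',A')$ and $w$. By exactness, this triple is annihilated by the connecting homomorphism
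$$H_c^n(Y_0)\longrightarrow H_c^{n+1}((0,1)\times U)\cong H_c^n(U).$$
On the first two summands this homomorphism is the identity, with opposite signs. On the third it is $\pm\delta$, because suspension commutes with connecting homomorphisms up to sign. This proves (4).

By (3), (4) and Step 2, we can choose $\gamma$ so that $c(g'',A')=0$. Then $g_i=g''$ satisfies (2), and the induction is complete.

Finally, define $f(x)=-g_m(x)$ for $x\in X$, and $f(x)=x-b$ for $x\in D$ with $\|x\|\ge R$. This mapping is continuous. There is no solution in $X$, since $g_m$ is free on $X$. There is none outside $X$, since $\langle f(x),x\rangle>0$ there. $\square$

The next result expresses property (A) by the fixed points of [10], without any reference to limiting normals.

**Theorem 3.** *Let $D\subset E$ be a closed semialgebraic cone.*

*(a) $D$ has property (A) if and only if, for every locally Lipschitz coercive $f:D\to E$ and almost every $q\in E$, the mapping*
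$$x\to Proj_D[x-\alpha(f(x)-q)]$$
*has a fixed point for some $\alpha>0$.*

*(b) There is an algorithm which decides property (A) from a description of $D$ with real algebraic coefficients.*

**Proof.** (a) By the proof of Lemma 1, $\dim\Gamma\le n$. The proximal pairs form a dense semialgebraic subset of $\Gamma$, so the remaining pairs form a set of dimension less than $n$ [3, Proposition 2.8.13]. Its image under the locally Lipschitz mapping $(x,v)\to f(x)+v$ has measure zero. For $q$ outside this image, every solution of $CP(f-q,D)$ is a fixed point as required. Under (A), a solution exists.

If (A) fails, take the mapping $f$ constructed in Theorem 2. There is $\varepsilon>0$ such that $\|f(x)+v\|\ge2\varepsilon$ on $\Gamma$. This follows by compactness for $\|x\|\le R$, and by taking the inner product with $x$ for $\|x\|\ge R$. Approximate $f-I$ uniformly within $\varepsilon$ by a Lipschitz mapping. We obtain a Lipschitz coercive mapping for which there is no fixed point when $\|q\|<\varepsilon$.

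(b) We use the algorithms for quantifier elimination, connected components and triangulation in [1]. Compute $\Gamma$, and one point $b$ in each of the finitely many components of $E\setminus N(0)$. For such a $b$, choose an open ball $V$ about $b$ which misses $N(0)$, and a closed ball $B$ about $0$ containing $\overline V$ in its interior. Put
$$Y=\Gamma\cap M^{-1}(B),\qquad Y_0=\{(x,v)\in Y\mid x=0\text{ or }x+v\in\partial B\}.$$
Since $\Gamma^\circ$ is invariant under dilations, $H^n(Y,Y_0)\cong H^n_c(\Gamma^\circ)$. Thus $o(b)=0$ exactly when $M:(Y,Y_0)\to(B,B\setminus V)$ induces zero on $H^n$. This is decided by triangulating the semialgebraic mapping cylinder and computing with integer matrices. $\square$

## 6. Finite unions of polyhedral cones

Unions of convex cones are the first example proposed in [10]. A finite union $D\subset E$ of convex polyhedral cones is the union of the members of a *fan*. This is a finite family of pointed convex polyhedral cones, closed under taking faces, any two of which meet in a common face. Let $\Delta$ be the set of nonzero members of this fan.

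For $F\in\Delta$, we call $v\in F^\perp$ *generic* if $v\notin K^\perp$ for every $K\in\Delta$ which strictly contains $F$. For such $v$ put
$$St(F)=\{K\in\Delta\mid K\supset F\},\qquad St(F,v)=\{K\in St(F)\mid v\in K^-\}.$$
Let $\mathcal L\subset\mathbb Z^\Delta$ be the subgroup generated by the indicator functions of those sets $St(F,v)$ which differ from $St(F)$.

**Theorem 4.** *The cone $D$ has property (A) if and only if, for every $b\notin N(0)$, the indicator function $z_b$ of $\{K\in\Delta\mid b\notin K^-\}$ does not belong to $\mathcal L$.*

**Proof.** Let $G=\bigcup_{F\in\Delta}\operatorname{ri}F\times F^\perp$, where $\operatorname{ri}$ denotes relative interior. The set $G$ is closed in $(E\setminus\{0\})\times E$. It contains $\Gamma^\circ$ and all the sets $\Gamma_K^\circ$, $K\in\Delta$, as closed subsets.

Adding the cones by nondecreasing dimension, we filter $G$ by closed sets whose successive differences are open $n$-cells. Hence $H^n_c(G)$ is free of rank $|\Delta|$. Define $\rho:H_c^n(G)\to\mathbb Z^\Delta$ by the components
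$$\rho_K:\ H_c^n(G)\to H_c^n(\Gamma_K^\circ)\cong H_c^n(E\setminus K^-)\to H_c^n(E)=\mathbb Z,$$
where the isomorphism comes from Moreau's theorem.

Let $G_0$ be the set of pairs $p=(x,v)$ with $x\in\operatorname{ri}F$ and $v$ generic, for some $F\in\Delta$. Near such a pair, $G$ coincides with $\operatorname{ri}F\times F^\perp$, and $M$ is a local homeomorphism. So $G_0$ is an open subset of $G$ and an oriented $n$-manifold. Its complement has dimension less than $n$.

Let $[p]\in H^n_c(G)$ be the class $e$ of $M-M(p)$ on a small neighborhood of $p$, extended by zero. Then $\rho_K[p]$ is $1$ if $p\in\Gamma_K$ and $0$ otherwise. In other words, $\rho[p]$ is the indicator function of $St(F,v)$. Choosing one pair for each $F$, we obtain a triangular system of vectors with unit diagonal. Thus $\rho$ is onto, and hence an isomorphism. In the same way, $\rho\, e(M-b,G)=z_b$; here $M-b$ has finitely many zeros on $G$.

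A pair $p\in G_0$ is proximal for $D$ exactly when $St(F,v)=St(F)$. This condition is locally constant on $G_0$, because $[p]$ is. So it is also equivalent to $p\in\Gamma$.

Since $\dim G=n$, the sequence
$$H_c^n(G\setminus\Gamma^\circ)\to H_c^n(G)\to H_c^n(\Gamma^\circ)\to0$$
is exact. Since $\dim(G\setminus G_0)<n$, the first group is a quotient of $H^n_c(G_0\setminus\Gamma^\circ)$. Its image is therefore generated by the classes $[p]$ with $p\in G_0\setminus\Gamma^\circ$. We conclude that $H_c^n(\Gamma^\circ)\cong\mathbb Z^\Delta/\mathcal L$, and that $o(b)$ corresponds to $z_b$. Theorem 2 completes the proof. $\square$

The triangular argument is modelled on the correspondence between constructible functions and Lagrangian cycles [13, Chapter IX].

**Example 1.** Take a regular hexagon in the plane $x_3=1$ of $\mathbb R^3$, centered on the vertical ray $C$, and divide it into six equilateral triangles. Let $K_1,K_2,K_3$ be the cones over three alternate triangles. Then $D=K_1\cup K_2\cup K_3$ has property (A).

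Indeed, put $\ell(z)=z_{K_1}+z_{K_2}+z_{K_3}-z_C$. A face $F\neq C$ lies in exactly one $K_i$, and $K_i\in St(F,v)$ only if $St(F,v)=St(F)$. A generic $v\in C^\perp$ lies in exactly one $K_i^-$, because the polars of the three $60^\circ$ sectors tile the plane. So $\ell$ vanishes on $\mathcal L$. On the other hand, $\ell(z_b)=2$ if $b\notin C^-$, and $\ell(z_b)\ge1$ if $b\in C^-\setminus D^-$.

The cone $K_1\cup K_2$ does not have property (A). Here $\mathcal L$ contains the basis vector of every face other than $C,K_1,K_2$. Modulo these, the sets $St(C,v)$ give the indicators of $\{C\}$, $\{C,K_1\}$ and $\{C,K_2\}$. Hence $\mathcal L=\mathbb Z^\Delta$. Moreover $N(0)\ne\mathbb R^3$, since it lies in the union of the polar cone and finitely many planes.

## 7. Smooth cones and complex cones

We denote by $\chi$ the Euler characteristic.

**Theorem 5.** *A smooth cone $D\subset E$ has property (A) if and only if, for every $b\notin N(0)$, some connected component $L_j$ of its link satisfies*
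$$\chi\big(\{u\in L_j\mid\langle b,u\rangle\ge0\}\big)\ne0 .$$

**Proof.** The set $\Gamma^\circ$ is the normal bundle of the manifold $D\setminus\{0\}$. We orient it by identifying its tangent spaces with $T_xD\oplus(T_xD)^\perp=E$. Thus $H_c^n(\Gamma^\circ)$ has one summand $\mathbb Z$ for each $L_j$, and the corresponding component $o_j(b)$ of $o(b)$ is a Brouwer degree of $M$.

Put $h(u)=\langle b,u\rangle$. Zero is a regular value of $h$ on $L$, since otherwise $b\in N(u)\subset N(0)$ for some $u$. Hence both $o_j(b)$ and the Euler characteristic in the statement are locally constant on $E\setminus N(0)$. By Sard's theorem, we may assume that $b$ is a regular value of $M$.

The solutions of $x+v=b$ are given by $x=h(u)u$, where $u$ is a critical point of $h$ with $h(u)>0$. At a solution, the derivative of $M$ is block triangular. Its diagonal blocks are the identity and the Hessian on $D\setminus\{0\}$ of
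$$\tfrac12\|tu-b\|^2=\tfrac12t^2-t\,h(u)+\tfrac12\|b\|^2 .$$
So the local degree is $(-1)^\lambda$, where $\lambda$ is the Morse index of $-h$ at $u$. Morse theory gives $o_j(b)=\chi(L_j\cap\{h\ge0\})$, and we apply Theorem 2. $\square$

On a smooth cone all pairs in $\Gamma^\circ$ are proximal. So if $-f(0)\notin N(0)$, every solution is a nonzero fixed point of $x\to Proj_D[x-\alpha f(x)]$, for some $\alpha>0$.

We regard $\mathbb C^m$ as a Euclidean space, with the real part of the Hermitian product. The mapping $f$ is still only assumed continuous.

**Corollary.** *Let $D$ be the cone over a smooth connected complex projective variety $V$, and let $\Pi$ be a hyperplane transverse to $V$. Then $D$ has property (A) if and only if $\chi(V\setminus\Pi)\ne0$.*

**Proof.** The link is a circle bundle over $V$, hence connected. We have $b\notin N(0)$ exactly when the complex hyperplane $\Pi_b$ orthogonal to $b$ is transverse to $V$. Such vectors exist by Bertini's theorem.

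For these $b$, the set $L\cap\{h\ge0\}$ is homotopy equivalent to its interior, which is a bundle of open arcs over $V\setminus\Pi_b$. Finally, $\chi(V\setminus\Pi)$ is the same for all transverse hyperplanes. $\square$

**Example 2.** For a smooth hypersurface of degree $d$ in $\mathbb{CP}^{m-1}$, $m\ge3$, we have $\chi(V\setminus\Pi)=1-(1-d)^{m-1}$. So its cone has property (A), except when $d=2$ and $m$ is odd.

**Example 3.** Let $D$ be the cone of tensors of rank at most one in $\mathbb C^{m_1}\otimes\dots\otimes\mathbb C^{m_d}$. Away from the origin, $CP(f,D)$ is the rank one Galerkin equation for $f$. For real nonsymmetric problems it is known that this equation may have no nonzero solution [4].

Here $V$ is a product of projective spaces. By the adjunction formula, $\chi(V\setminus\Pi)$ is the coefficient of $\prod y_i^{m_i-1}$ in $\prod(1+y_i)^{m_i}/(1+\sum y_i)$. Using $(1+y)^{-1}=\int_0^\infty e^{-t}e^{-ty}\,dt$, we obtain
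$$\chi(V\setminus\Pi)=\int_0^\infty e^{-t}\prod_{i=1}^dP_{m_i}(t)\,dt,\qquad P_m(t)=\sum_{k=0}^{m-1}\binom m{k+1}\frac{(-t)^k}{k!}.$$
Property (A) holds exactly when this integer is nonzero. If every size occurs an even number of times, the integral is positive.

The polynomial $P_m$ is the Laguerre polynomial $L^{(1)}_{m-1}=L_0+\dots+L_{m-1}$. By orthogonality and the three-term recurrence, $\int_0^\infty t^je^{-t}P_mP_{m+1}\,dt$ equals $m$, $0$ and $-m(m+1)$ for $j=0,1,2$. Since $P_3=3-3t+t^2/2$, the format $3\times m\times(m+1)$ gives $m(5-m)/2$. In this family, property (A) fails only for $3\times5\times6$.

For singular complex cones we have a sufficient condition in terms of MacPherson's *local Euler obstruction* $Eu_D(0)$ [14].

**Theorem 6.** *Let $D\subset\mathbb C^m$ be a complex algebraic cone of pure dimension, with $Eu_D(0)\ne0$. Then $e(M,\Gamma)\ne0$ and $D$ has property (A).*

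**Proof.** Let $\widetilde D$ be the Nash modification, that is, the closure of the set of pairs $(x,T_xD)$ with $x$ a smooth point. Since $D$ is a cone, $x\in T$ for every $(x,T)\in\widetilde D$. So $x$ is a section of the tautological bundle, with compact zero set. By definition, $Eu_D(0)$ is the value of its compactly supported Euler class on the fundamental class of $\widetilde D$. Thus this Euler class is nonzero.

Let $Y=\{(x,T,v)\mid(x,T)\in\widetilde D,\ v\perp T\}$. The mapping $\psi(x,T,v)=(x,v)$ is proper, with values in $\Gamma$. In the splitting $\mathbb C^m=T\oplus T^\perp$, the components of $M\psi$ are $x$ and $v$. Hence $e(M\psi,Y)$ is the image of the above Euler class under the Thom isomorphism of $Y\to\widetilde D$, and it is nonzero. By $(e_3)$, $e(M,\Gamma)\ne0$.

For $b\notin N(0)$, extension by zero sends $o(b)$ to $e(M-b,\Gamma)=e(M,\Gamma)$. So Theorem 1 applies. $\square$

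## 8. Nonconvex cones in a Hilbert space

We now consider the cones $D=C\times\mathcal H'$ in $\mathcal H=E\times\mathcal H'$, where $C\subset E$ is a closed cone and $\mathcal H'$ is an infinite dimensional Hilbert space. Such cones are defined by a condition on finitely many linear functionals, and they are not locally compact. We have $N_D(x,y)=N_C(x)\times\{0\}$. No tameness is needed in this setting.

Let $\Sigma=\{(x,v)\in\Gamma_C\mid\|x+v\|=1\}$. This set is compact, and $\Gamma_C$ is the cone over it. We say that $M:\Sigma\to S^{n-1}$ is *stably essential* if its $k$-fold suspension is not null-homotopic, for any $k\ge0$. This suspension is the corresponding mapping for the cone $C\times\mathbb R^k$.

**Theorem 7.** *Let $C\subset E$ be an arbitrary closed cone. Then $C\times\mathcal H'$ has property (A) if and only if $M:\Sigma\to S^{n-1}$ is stably essential. The condition $e(M,\Gamma_C)\ne0$ is sufficient for this, and it is also necessary when $C$ is semialgebraic.*

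**Proof.** Write $C_k=C\times\mathbb R^k$ and $E_k=E\times\mathbb R^k$.

Suppose that $M$ is stably essential. Then for every bounded continuous $J:\Gamma_{C_k}\to E_k$, the equation $M=J$ has a solution. Otherwise, for large $R$, the restriction of $M$ to $\{\|M\|=R\}$ would be homotopic in $E_k\setminus\{0\}$ to $M-J$, which extends without zeros over the contractible set $\{\|M\|\le R\}$.

Let $f=I-T$ be a completely continuous field and $r>0$. Let $\pi$ be the radial retraction onto the ball of radius $r$. The set $T\pi(D)$ is relatively compact. Choose orthogonal projections $P_j$, onto finite dimensional subspaces containing $E$, which converge to the identity uniformly on this set. By the preceding paragraph, there are $(z_j,w_j)\in\Gamma_D$ with
$$z_j+w_j=P_jT\pi(z_j).$$
The vectors $w_j$ lie in $E$ and are bounded, by (1). Along a subsequence, both $w_j$ and the right-hand side converge, and hence so does $z_j$. We obtain $(z,w)\in\Gamma_D$ with $z+w=T\pi(z)$.

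If $\|z\|\le r$, then $z$ solves $CP(f,D)$. Otherwise $z=(1+s_r)z_r$, with $\|z_r\|=r$ and $s_r>0$, and
$$-f(z_r)-s_rz_r=w\in N_D(z_r).$$
This proves property (A).

Conversely, suppose that the $k$-fold suspension is null-homotopic. Then there is a continuous mapping $\Psi:\Gamma_{C_k}\to E_k\setminus\{0\}$ which equals $M$ where $\|M\|\ge1$. Extend $M-\Psi$ to a bounded continuous mapping $J:E_k\times E_k\to E_k$. Write $D=C_k\times E_k\times\mathcal H''$, and define
$$f(x,y,z)=\big(x-J(x,y-x),\ \ y-J(x,y-x),\ \ z\big).$$
The mapping $I-f$ has bounded finite dimensional range, so $f$ is a completely continuous field without EFE. A solution would satisfy $y=J(x,y-x)$ and $v:=y-x\in N_{C_k}(x)$. Then $\Psi(x,v)=x+v-J(x,v)=0$, which is impossible. So (A) fails.

Finally, under the isomorphism $H_c^n(\Gamma_C)\cong H^{n-1}(\Sigma)$, the class $e(M,\Gamma_C)$ is the pullback of a generator of $H^{n-1}(S^{n-1})$. If it is nonzero, no suspension of $M$ is null-homotopic. If it is zero and $C$ is semialgebraic, then $\Sigma$ is a polyhedron of dimension at most $n-1$, and $M$ is null-homotopic by Hopf's classification theorem [17, Section 8.1]. $\square$

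In particular, the product of any cone of Theorem 6 with $\mathcal H'$ has property (A).

## 9. Comments

For a tame cone, solvability for all coercive continuous mappings is determined by the classes $o(b)$, which come from the nearest point problems $f(x)=x-b$. The idea of obtaining a decision procedure from a Hopf type obstruction was used for systems of equations by Franek and Krčál [8].

We have not proved the converse of Theorem 1 for cones which are not tame, and in infinite dimensions we have treated only the products of Section 8. Theorem 3 gives exact fixed points of the projection mapping for almost every right-hand side. We leave open the characterization of the cones on which they exist for every right-hand side.
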